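# Markov Equivalence Class Sizes Determine Almost Every Chordal Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

The size generating function $S(G;x)$ of an undirected graph $G$ records how many Markov equivalence classes of each size have skeleton $G$. Radhakrishnan, Solus and Uhler found by computer that it distinguishes the connected graphs on $p$ nodes when $p\le 10$. We prove two counterparts for $p\to\infty$. First, for a proportion $1-o(1)$ of the labelled chordal graphs $G$ on $p$ nodes, every graph on $p$ nodes with the same generating function is isomorphic to $G$. The competing graph is not assumed to be chordal or connected. Second, the connected graphs on $p$ nodes have $2^{(1/2-o(1))p^2}$ distinct size generating functions, which matches the number of graphs to leading order in the exponent.

## 1 INTRODUCTION

A directed acyclic graph (DAG) specifies a statistical model through conditional independence relations, and different DAGs can specify the same model. This happens exactly when they share their *skeleton*, the underlying undirected graph, and their *immoralities*, the induced subgraphs $u\to v\leftarrow u'$ (Verma and Pearl, 1990). The DAGs on a skeleton $G$ thus fall into *Markov equivalence classes* (MECs). The size of a class is the number of causal structures that conditional independence cannot tell apart. This paper asks how much the list of these sizes says about $G$.

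Most earlier work goes from graphs to class sizes. Gillispie and Perlman (2001) enumerated the MECs on up to ten nodes, and Schmid and Sly (2022) studied the class of a random DAG. The size of one given class can be computed recursively (He et al., 2015), and in polynomial time (Wienöbst et al., 2021). Radhakrishnan et al. (2017) fixed the skeleton and introduced
$$S(G;x):=\sum_{k\ge1}\frac{s_k(G)}{k^x},$$
where $s_k(G)$ is the number of MECs of size $k$ on $G$. Knowing this function is the same as knowing the multiset of class sizes. They verified by computer that it distinguishes the connected graphs on $p$ nodes for $p\le10$. They later computed it for paths, cycles, stars and several other families (Radhakrishnan et al., 2018).

The inverse question has well-known analogues. Bollobás et al. (2000) conjectured that the chromatic polynomial determines almost every graph. Koval and Kwan (2024) showed that exponentially many graphs are determined by their spectrum, and Xiang (2026) showed that almost all graphs are determined by their generalized spectrum.

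Call a graph $G$ on $p$ nodes *$S$-determined* if every graph $H$ on $p$ nodes with $S(H;x)=S(G;x)$ is isomorphic to $G$. Our main theorem concerns chordal graphs, the skeleta of decomposable models.

**Theorem 1.1.** *As $p\to\infty$, the proportion of labelled chordal graphs on $p$ nodes that are $S$-determined tends to $1$. Moreover, at least $2^{p^2/4-O(p\log p)}$ pairwise nonisomorphic connected graphs on $p$ nodes are $S$-determined.*

A graph is *split* if its nodes can be partitioned into a clique and an independent set. Split graphs are chordal, and the proportion of labelled chordal graphs on $p$ nodes that are split tends to $1$ (Bender et al., 1985). So it suffices to treat split graphs.

Section 2 describes the largest MECs on a skeleton with a large clique. Section 3 shows that a typical split graph with a clique of size $n$ is encoded by the class sizes between $2(n-2)!$ and $3(n-2)!$. These sizes are subset sums of products of factorials, and we separate them using large prime factors of integers near $n/2$. Section 4 rules out all other skeleta by a structure theorem for graphs with one dominant MEC, followed by a counting argument.

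Our second theorem, proved in Section 5, concerns arbitrary skeleta.

**Theorem 1.2.** *The number of distinct functions $S(G;x)$, as $G$ ranges over the connected graphs on $p$ nodes, is $2^{(1/2-o(1))p^2}$.*

Several standard ideas enter the proofs. Nodes of extreme degree serve as landmarks, as in Babai et al. (1980). Lemma 3.2 follows Erdős (1934), and Lemma 3.3(b) adapts an argument for factorials modulo a prime (Garaev et al., 2004). Property (T2) below is a weak variant of a theorem of Odlyzko (1988). The step from many distinct values to almost sure uniqueness is the pigeonhole argument noted for spectra by Koval and Kwan (2024).

## 2 LARGE CLASSES AND LARGE CLIQUES

We write $N(v)$ for the neighbors of $v$ and $\mathrm{pa}(v)$ for its parents in a DAG. An arrow $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. By acyclicity, at most one covered arrow enters each node.

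The *essential graph* of a MEC directs the edges on which all members agree and leaves the others undirected. In particular, the edges of an immorality are directed. The connected components of the undirected part are the *chain components*. We use two standard results.

- **(E1)** (Andersson et al., 1997.) The chain components induce chordal subgraphs, and they can be ordered so that every directed edge goes from an earlier component to a later one. All nodes of a component have the same parents in the essential graph. The members of the MEC are obtained by orienting each component, independently of the others, acyclically and without immoralities.
- **(E2)** (Chickering, 1995.) Reversing an arrow yields a Markov equivalent DAG if and only if the arrow is covered. Two Markov equivalent DAGs are joined by a sequence of such reversals that uses only the edges on which they differ, each once.

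### 2.1 THE SIZES OF THE LARGEST CLASSES

Let $G=(V,E)$ have $p$ nodes and a clique $K$ of size $n$, where $n$ is sufficiently large. Put $I=V\setminus K$, and for $u\in I$ put $N_K(u)=N(u)\cap K$ and $d_u=|N_K(u)|$. The *cells* of a MEC are the nonempty intersections of $K$ with its chain components. We call $(G,K)$ *admissible* if $p\le n^2$ and the following hold.

- **(A1)** For distinct $u,v\in I$, we have $n/4\le d_u\le 3n/4$ and $|N_K(u)\setminus N_K(v)|>n/10$.
- **(A2)** Every MEC with cells of sizes $k_1,\dots,k_r$ has size at most $2^{n/10}\prod_i k_i!$.

Define the weights
$$w_k(j):=j\cdot j!\,(k-j)!.$$

**Lemma 2.1.** *Let $(G,K)$ be admissible, and let $\mathcal C$ be a MEC of size at least $(n-2)!$. Then some cell $R$ has size $k\ge n-2$, and the chain component $C\supseteq R$ has no parents. The set $U=C\cap I$ is independent, and each node of $I\setminus U$ is a chain component by itself. Finally,*
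$$|\mathcal C|=f\cdot\Big(k!+\sum_{u\in U}w_k(|N(u)\cap R|)\Big)=(1+o(1))f\,k!,$$
*where $f=2$ if $K\setminus R$ is a cell with two nodes, and $f=1$ otherwise.*

*Proof.* Suppose every cell has at most $0.9n$ nodes. Then some union of cells has $j\in[0.1n,0.9n]$ nodes, so $\prod k_i!\le n!/\binom nj\le 10^{-n/10}n!$. By (A2), this contradicts $|\mathcal C|\ge(n-2)!$.

So some cell $R$ has size $k>0.9n$. By (A1), the sets $N(u)\cap R$ for $u\in I$ are pairwise incomparable. Each contains at least $0.15n$ nodes of $R$ and misses at least $0.15n$. Two adjacent nodes of $U$ would therefore lie on an induced 4-cycle in $C$, so $U$ is independent.

We count the acyclic orientations of $C$ without immoralities. Each orders $R$ linearly, and in $k!$ of them all nodes of $U$ are sinks. If $u\in U$ has a child, then its last neighbor in $R$ is a child. All earlier nodes of $R$ must then be adjacent to $u$, so $N(u)\cap R$ is an initial segment. By incomparability, this holds for at most one $u$. Conversely, if $N(u)\cap R$ is an initial segment of length $j$, then $u$ can be placed just before any of its $j$ neighbors. The total is thus $k!+\sum_{u\in U}w_k(|N(u)\cap R|)$. This is $(1+o(1))k!$, because $w_k(j)/k!=j/\binom kj\le n2^{-0.15n}$.

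No node of $I$ is a parent of $C$, since it has a non-neighbor in $R$. Suppose that $C$ has a parent in $K$. Take a member of $\mathcal C$ in which $R$ precedes $U$. Let $r$ be the first node of $R$, and let $a$ be its immediate predecessor in $K$. If $a$ had a parent $u\in I$, then $u\notin C$, and $u$ would point to its neighbors in $R$. It would then be a parent of $C$, which is impossible. Hence $a\to r$ is covered, which contradicts $a\notin C$.

So $C$ has no parents, and every node outside $C$ is a child of all its neighbors in $R$. By (E1), two nodes in another common component have the same neighbors in $R$, so both lie in $K$. It follows that $|\mathcal C|=(1+o(1))f\,k!$, where $f\le(n-k)!$ is the product of the factorials of the other cell sizes. If $n-k\ge3$, then $|\mathcal C|\le 7(n-3)!<(n-2)!$. Hence $k\ge n-2$. ∎

### 2.2 SPLIT GRAPHS

Now suppose that $I$ is independent, and write $w=w_{n-2}$. A *pair* will mean a two-element subset $T\subset K$. Let $\Gamma(T)$ be the set of nodes of $I$ adjacent to both nodes of $T$. For $X\subseteq\Gamma(T)$, put
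$$e(T,X):=\sum_{u\in I:\,N(u)\cap T=\emptyset}w(d_u)+\sum_{u\in X}w(d_u-2).$$

**Lemma 2.2.** *Let $(G,K)$ be admissible, with $I$ independent.*

*(a) One MEC has size in $[n!,2n!)$, and all others have size at most $(1+o(1))(n-1)!$.*

*(b) The class sizes in $[2(n-2)!,\,3(n-2)!]$, with multiplicity, are the numbers $2\big((n-2)!+e(T,X)\big)$, where $T$ is a pair and $\emptyset\ne X\subseteq\Gamma(T)$.*

*Proof.* In the notation of Lemma 2.1, no immorality has its head in $R$, since $C$ has no parents. None has its head in $I$, since each $N(u)$ is a clique. So $R=K$ occurs only for the class without immoralities. That class contains the $n!$ DAGs in which all nodes of $I$ are sinks, and (a) follows.

By Lemma 2.1, a class in the interval of (b) has cells $R$ and $T=K\setminus R$, with $|T|=2$, and $T$ is a chain component. Let $X\subseteq\Gamma(T)$ be its set of parents in $I$. The class has the same immoralities as the DAG obtained from the order $R,X,T,I\setminus X$. The set $X$ is nonempty, since otherwise there are no immoralities.

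Conversely, consider this DAG for any pair $T$ and any nonempty $X\subseteq\Gamma(T)$. The arrows between consecutive nodes of $R$ are covered, and so is the arrow inside $T$. There are immoralities $u\to a\leftarrow r$ with $u\in X$, $a\in T$ and $r\in R$. Hence the cells are $R$ and $T$. The immoralities determine $T$ and $X$, so different choices give different classes.

It remains to identify $U$. If $u\in X$ or $N(u)\cap T=\emptyset$, order $R$ so that $N(u)\cap R$ comes first. Then an arrow from $R$ into $u$ is covered, so $u\in U$. Every other $u\in I$ is a child of a node of $T$, and so lies outside $C$. Lemma 2.1 now gives the stated size. ∎

## 3 RECOVERING A SPLIT GRAPH

In this section $p$ is large, $|n-p/2|\le\ln p$, and $m=p-n$. Put
$$\nu=n-2,\qquad \rho=\sqrt{n\ln n},\qquad \Delta=\big\lceil 50\sqrt{n/\ln n}\,\big\rceil,$$
$$W=\{j\in\mathbb Z:|j-\nu/2|\le\rho+1\}.$$
If $|d_u-n/2|\le\rho$, then both $d_u$ and $d_u-2$ lie in $W$.

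### 3.1 ARITHMETIC OF THE WEIGHTS

**Lemma 3.1.** *The function $w$ is injective on $W$.*

*Proof.* Write $w(j)=v(j)\,j/(j+1)$, where $v(j)=(j+1)!(\nu-j)!$. We have $v(j)=v(\nu-1-j)$. For $j+1\le(\nu-1)/2$ we also have $v(j)/v(j+1)=(\nu-j)/(j+2)\ge1+1/n$. So two values of $v$ are either equal or differ by a factor of at least $1+1/n$. For distinct $j,j'\in W$, the ratio of $j/(j+1)$ to $j'/(j'+1)$ is $1+O(\rho/n^2)$, and it is not $1$. Hence $w(j)\ne w(j')$. ∎

**Lemma 3.2.** *Among any $\Delta$ consecutive integers that are at least $n/3$, at least $\Delta/4$ have a prime factor greater than $3\rho$.*

*Proof.* For each prime $q\le3\rho$, discard one member $i_q$ of the interval that is divisible by the highest power of $q$. This discards at most $6\rho/\ln(3\rho)\le\Delta/4$ integers. The power of $q$ in any other member $i$ divides $i-i_q$. So if $h$ of the remaining integers have no prime factor above $3\rho$, their product divides $(\Delta-1)!$. Thus $(n/3)^h\le\Delta^\Delta\le(n/3)^{\Delta/2}$, and $h\le\Delta/2$. ∎

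**Lemma 3.3.** *Let $i\in W$ with $i<\nu/2$. Suppose a prime $q>3\rho$ divides $i$, and put $Q=q^{2i/q}$.*

*(a) $Q$ divides $w(j)$ whenever $i\le j\le\nu-i$.*

*(b) Let $L\subset W$ be an interval of $\ell$ integers, all smaller than $i$. Then each residue class modulo $Q$ contains $w(j)$ for only $O(\ell^{2/3})$ values $j\in L$.*

*Proof.* We have $q^2>n$, and $i$ is the only multiple of $q$ in $W$. So for $j\in W$, the exponent of $q$ in $j!$ is $i/q$ if $j\ge i$, and $i/q-1$ otherwise. This proves (a). It also shows that, for $j\in L$, the exponent of $q$ in $w(j)$ is exactly $2i/q-1$.

Suppose that $j,j+h\in L$ with $h\geq1$, and that $w(j)\equiv w(j+h)\pmod Q$. Clearing denominators in $w(j+h)/w(j)$ and dividing by $w(j)$ gives
$$(j+h)\prod_{t=1}^{h}(j+t)\equiv j\prod_{t=0}^{h-1}(\nu-j-t)\pmod q.$$
The difference of the two sides is a polynomial in $j$ of degree at most $h+1$. Its constant term $h\cdot h!$ is nonzero modulo $q$, so it has at most $h+1$ roots in $L$.

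Now list the $j\in L$ for which $w(j)$ lies in a given residue class. At most $\sum_{h\le\ell^{1/3}}(h+1)=O(\ell^{2/3})$ gaps between consecutive entries have length at most $\ell^{1/3}$. At most $\ell^{2/3}$ gaps are longer. ∎

### 3.2 TYPICAL SPLIT GRAPHS

Let $G$ be split, with clique $K$ of size $n$ and independent set $I$ of size $m$. Let $I_1$ be the set of nodes of $I$ whose degree is shared by no other node of $I$. We call $G$ *typical* if it has the following properties.

- **(T1)** $(G,K)$ is admissible, and $|d_u-n/2|\le\rho$ for all $u\in I$. Any two nodes of $I$ have at least two common neighbors, and $|\Gamma(T)|\ge2$ for every pair $T$.
- **(T2)** For each $d$, consider the indicator vectors of the sets $N(u)$ with $u\in I$ and $d_u=d$. They are the only nonzero $0/1$ vectors in their real span.
- **(T3)** Distinct pairs $T,T'$ intersect if and only if $|I_1\cap\Gamma(T)\cap\Gamma(T')|>|I_1|/11$.
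- **(T4)** For distinct pairs $T,T'$, all $X\subseteq\Gamma(T')$, and all $\delta\in\{0\}\cup\{\pm w(j):j\in W\}$,
$$e(T,\Gamma(T))+\delta\ne e(T',X).$$

**Lemma 3.4.** *Include each edge between $K$ and $I$ independently with probability $1/2$. Then $G$ is typical with probability $1-o(1)$, uniformly in $n$.*

*Proof.* We say that an event holds *whp* if its probability is $1-o(1)$.

*Property (T1).* Chernoff bounds give everything except (A2). Put $s=\lceil3\log_2p\rceil$. The expected number of copies of $K_{s,s}$ between $K$ and $I$ is at most $p^{2s}2^{-s^2}=o(1)$. So whp any $s$ nodes of $K$ have fewer than $s$ common neighbors in $I$.

Fix a MEC. Its members induce at most $\prod k_i!$ orders on $K$. Given this order, a member is determined by the set of undirected edges that it orients from $I$ to $K$. Such an arrow $u\to a$ lies in no immorality. Hence $u$ is the only parent of $a$ in $I$, and $u$ is adjacent to all nodes of $K$ before $a$.

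There are at most $p^s$ choices for such arrows into the first $s$ nodes of $K$. Every other such arrow starts at a common neighbor of these $s$ nodes. There are fewer than $s$ common neighbors, and the edges at each can be oriented in at most $p$ ways. So the MEC has size at most $p^{2s}\prod k_i!$, which gives (A2).

*Property (T2).* Whp no degree occurs more than $n^{2/3}$ times in $I$. If (T2) then fails, some $0/1$ vector is a combination, with all coefficients nonzero, of $r$ linearly independent rows of the $I\times K$ adjacency matrix, where $2\le r\le n^{2/3}$.

Choose these rows, $r$ columns on which they are independent, and the entries of the vector in those columns. The coefficients are then determined by the $r\times r$ submatrix. For nonzero reals $\lambda,\lambda'$, the numbers $0,\lambda,\lambda',\lambda+\lambda'$ take at least three values. So each remaining column independently yields an entry in $\{0,1\}$ with probability at most $3/4$. The total probability is at most $\sum_{r\le n^{2/3}}(2mn)^r(3/4)^{n-r}=o(1)$.

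*The smallest degrees.* Let $b(j)=\binom nj2^{-n}$, and let $\theta$ be the least integer with $m\Delta\,b(\theta)\ge\ln^2n$. Stirling's formula gives $n/2-\theta=(1/\sqrt2+o(1))\rho$. The ratio $b(j-1)/b(j)=j/(n-j+1)$ equals $1-\Theta(1/\Delta)$ for $\theta-2\Delta\le j\le\theta+1$, and it is smaller for smaller $j$. Consequently,
$$b(j)=\Theta\Big(\frac{\ln^2n}{m\Delta}\Big)\quad(\theta-2\Delta\le j\le\theta+1),\qquad \sum_{j\le\theta+1}b(j)=\Theta\Big(\frac{\ln^2n}{m}\Big).\tag{1}$$

*Property (T3).* By (1), whp $\Omega(\ln^2n)$ nodes of $I$ have degree at most $\theta$. The probability that two of them have equal degree is $O(\ln^4n/\Delta)=o(1)$. So whp $|I_1|=\Omega(\ln^2n)$.

Condition on degrees that satisfy this and lie within $\rho$ of $n/2$. The sets $N(u)$ are then independent and uniform among sets of their sizes. A node of $I_1$ is adjacent to all of $T\cup T'$ with probability $1/8+o(1)$ if the pairs intersect, and $1/16+o(1)$ otherwise. A Chernoff bound and a union bound over at most $n^4$ choices give (T3).

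*Property (T4).* Put $\ell=\lfloor\Delta/\ln^2n\rfloor$. By Lemma 3.2, we can greedily choose integers $i_1<\dots<i_t$ in $(\theta-\Delta,\theta]$, with gaps at least $\ell+2$ and with $t\ge(\ln^2n)/5$, each having a prime factor above $3\rho$. Let $Q_h$ be a modulus given by Lemma 3.3 for $i_h$, and put
$$L_h=\{i_h-\ell,\dots,i_h-1\}.$$

If $L_h$ contains the degree of some node of $I$, call the least-labelled such node the *anchor* of $L_h$. By (1), each node has its degree in $L_h$ with probability $\Theta(1/m)$. The events that different intervals contain no degree are pairwise negatively correlated. By Chebyshev's inequality, whp the number of anchors is $\kappa=\Omega(\ln^2n)$.

Call $u\in I$ *outer* if $\min(d_u,n-d_u)\le\theta+1$. By (1), whp there are $O(\ln^2n)$ outer nodes. By Lemma 3.3(a), $Q_h$ divides both $w(d_u)$ and $w(d_u-2)$ in two cases: when $u$ is not outer, and when $u$ is the anchor of some $L_{h'}$ with $h'>h$.

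Reveal which interval, if any, contains each degree, and then reveal the degrees of all non-anchors. We may assume that the two bounds just stated hold and that all degrees are within $\rho$ of $n/2$. The degrees of the anchors are now independent. By (1), each takes any given value with probability $O(1/\ell)$.

We claim that whp there is no relation
$$\delta+\sum_{u\in I}\big(\alpha_uw(d_u)+\beta_uw(d_u-2)\big)=0,\qquad\alpha_u,\beta_u\in\{0,\pm1\},\tag{2}$$
with $\delta$ as in (T4) and with $(\alpha_u,\beta_u)=(1,0)$ for at least $\kappa/10$ anchors.

Fix $\delta$ and the coefficients of the outer nodes. There are $\exp(O(\ln^2n))$ choices. Reveal the degrees of the anchors in increasing order of $h$. Modulo $Q_h$, the terms of later anchors and of non-outer nodes vanish. So if the anchor $u$ of $L_h$ has coefficients $(1,0)$, then (2) forces $w(d_u)$ into a residue class determined by what is already revealed. By Lemma 3.3(b), this has probability $O(\ell^{-1/3})\le n^{-1/7}$. Each choice therefore extends to a relation with probability at most $n^{-\kappa/70}=\exp(-\Omega(\ln^3n))$. The claim follows by a union bound.

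Finally, condition on all degrees. For distinct pairs $T,T'$, each anchor independently has no neighbor in $T$ and exactly one neighbor in $T'$ with probability $1/8+o(1)$. Whp at least $\kappa/10$ anchors do so, simultaneously for all $T\ne T'$. The expression $e(T,\Gamma(T))+\delta-e(T',X)$ has the form of the left side of (2), and these anchors have coefficients $(1,0)$. It is therefore nonzero. ∎

### 3.3 RECONSTRUCTION

**Theorem 3.5.** *Two typical graphs on $p$ nodes with the same size generating function are isomorphic.*

*Proof.* Let $G$ and $H$ be the two graphs. By Lemma 2.2(a), they have the same $n$. By Lemma 2.2(b), they have the same multiset $\mathcal E$ of numbers $e(T,X)$ with $X\neq\emptyset$.

Call $z\in\mathcal E$ a *peak* if $z+w(j)\notin\mathcal E$ for all $j\in W$. If $X\ne\Gamma(T)$, then $e(T,X)$ is not a peak, because a node can be added to $X$. By (T4), the numbers $z_T:=e(T,\Gamma(T))$ are distinct peaks. So the peaks define a bijection $\varphi$ from the pairs of $G$ to the pairs of $H$.

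Let $g_T(d)$ be the number of nodes of degree $d$ in $\Gamma(T)$. We claim that $g_T=g_{\varphi(T)}$. Give each $u\in\Gamma(T)$ the weight $w(d_u-2)$. By (T4), for $j\in W$ the multiplicity of $z_T-w(j)$ in $\mathcal E$ is the number of proper subsets of $\Gamma(T)$ of total weight $w(j)$.

If the claim fails, choose $j$ with $w(j)$ least such that $g_T(j+2)\ne g_{\varphi(T)}(j+2)$. By symmetry, assume the left side is larger. By Lemma 3.1, $\Gamma(T)$ then has more singletons of weight $w(j)$ than $\Gamma(\varphi(T))$. The subsets of total weight $w(j)$ with at least two elements use only lighter nodes, so they are equally numerous on both sides. In $\Gamma(T)$ all these subsets are proper, since $\Gamma(T)$ has at least two nodes and contains a node of weight $w(j)$. The two multiplicities therefore differ, a contradiction.

By (T1), a degree $d$ occurs exactly once in $I$ if and only if $\max_Tg_T(d)=1$. Summing $g_T(d)g_{T'}(d)$ over these degrees gives $|I_1\cap\Gamma(T)\cap\Gamma(T')|$. So by (T3), $\varphi$ preserves whether two pairs intersect. For $n\ge5$, such a bijection of pairs is induced by a bijection of the underlying sets (Whitney, 1932). We use it to identify the two cliques.

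For each $d$, let $A$ and $A'$ be the matrices whose rows are the indicator vectors of the neighborhoods of size $d$ of nodes outside the clique, in $G$ and in $H$ respectively. The off-diagonal entries of $A^{\mathsf T}A$ are the numbers $g_{\{a,b\}}(d)$. Its diagonal entries are $(d-1)^{-1}\sum_{b\ne a}g_{\{a,b\}}(d)$. Thus $A^{\mathsf T}A=A'^{\mathsf T}A'$, so $A$ and $A'$ have the same kernel and the same row space. By (T2) they have the same set of rows, and by (A1) no row is repeated. Hence $G\cong H$. ∎

## 4 EXCLUDING ALL OTHER SKELETA

A node is *simplicial* if its neighbors form a clique. Call a graph *near-split* if its non-simplicial nodes form a clique. Every split graph is near-split. Call a MEC $\mathcal C$ on $p$ nodes *dominant* if every other MEC on its skeleton has size at most $|\mathcal C|/(0.46p)$. By Lemma 2.2(a), every typical graph has a dominant MEC. This property can be read from $S(G;x)$.

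### 4.1 SKELETA WITH A DOMINANT CLASS

**Lemma 4.1.** *For large $p$, at most $2^{0.09p^2}$ labelled graphs on $p$ nodes have a dominant MEC and are not near-split.*

*Proof.* Let $H$ be such a graph, with dominant class $\mathcal C$. Some two nonadjacent nodes $y,z$ are sinks in no member of $\mathcal C$. Indeed, if no non-simplicial node is ever a sink, take two nonadjacent non-simplicial nodes. Otherwise, a non-simplicial sink is the head of an immorality $y\to v\leftarrow z$, which all members share.

*Step 1: the edges at $y$ can be reoriented in many ways.* Partition $\mathcal C$ into *fibers* according to the orientation of $H-y$. Let $F_y(D)$ be the fiber containing $D$. Turning $y$ into a sink sends each fiber to a single DAG, and different fibers to different DAGs. These DAGs all have the same immoralities, namely those of $\mathcal C$ that avoid $y$, together with all induced three-node paths centered at $y$. Their class is not $\mathcal C$, so there are at most $|\mathcal C|/(0.46p)$ fibers. By the Cauchy–Schwarz inequality, the average of $|F_y(D)|$ over $D\in\mathcal C$ is at least $0.46p$.

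A member of $F_y(D)$ is specified by the parent set of $y$. For each neighbor $v$ of $y$, the set $P_v=\mathrm{pa}(v)\setminus\{y\}$ is constant on the fiber. Reversing a covered arrow between $v$ and $y$ switches $\mathrm{pa}(y)$ between $P_v$ and $P_v\cup\{v\}$.

Let $\Lambda$ be the graph on $F_y(D)$ whose edges are these reversals, labelled by $v$. It is connected by (E2), and each label occurs at most once. Its label set $A_y(D)$ therefore has at least $|F_y(D)|-1$ elements. Define $A_z(D)$ in the same way.

*Step 2: $A_y(D)$ and $A_z(D)$ overlap little on average.* Let $J(D)$ be the set of nodes from which $D$ has paths of covered arrows to both $y$ and $z$. We first show that $A_y(D)\cap A_z(D)\subseteq J(D)$.

Let $v$ lie in the intersection. Since $P_v\subseteq N(y)$, the node $z$ is not a parent of $v$. Hence $v\to z$ in $D$, and symmetrically $v\to y$. Take a path in $\Lambda$ from $D$ to the member with $\mathrm{pa}(y)=P_v$. It must use the label $v$. At most one covered arrow enters $y$, so a step that enlarges $\mathrm{pa}(y)$ is never followed by one that shrinks it. The path therefore begins by removing nodes $u_1,\dots,u_h=v$ from $\mathrm{pa}(y)$. This means that $u_h\to\dots\to u_1\to y$ is a path of covered arrows in $D$. The same argument applies to $z$, so $v\in J(D)$.

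Next we show that
$$\sum_{D\in\mathcal C}|J(D)|\le|\mathcal C|.\tag{3}$$
The covered arrows of $D$ form a forest, and the nodes of any directed path in it form a clique. So a nonempty $J(D)$ is a covered path $v_1\to\dots\to v_j$, after which the paths to $y$ and to $z$ separate. Let $b$ be the node following $v_j$ on the path to $y$, possibly $y$ itself. For $1\le i\le j$, reverse the arrows $v_j\to b,\dots,v_i\to b$ in turn. Each is covered when it is reversed, so the result $D_i$ lies in $\mathcal C$. To prove (3), it suffices to recover $(D,i)$ from $D_i$.

Let $P$ and $Z$ be the parent sets of $v_1$ and $z$ in $D$. Then $Z$ consists of $P$ and the nodes before $z$ on the covered path from $v_1$ to $z$. In particular $b\notin Z$, and $Z$ is also the parent set of $z$ in $D_i$. In $D$, the nodes of $Z\setminus P$ have all their parents in $Z$, and the nodes of $P$ are parents of $b$. So $b$ has no child in $Z$ in $D$.

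In $D_i$, consider the nodes of $Z$ that have a parent outside $Z$. They lie in $P\cup\{v_i,\dots,v_j\}$ and include $v_j$, which is a child of all the others. This identifies $v_j$. It also identifies $b$, the only parent of $v_j$ outside $Z$. Reversing all arrows from $b$ into $Z$ returns $D$, and their number determines $i$. This proves (3).

*Step 3: encoding $H$.* By Steps 1 and 2, some $D\in\mathcal C$ has
$$|A_y(D)\cup A_z(D)|\ge0.92p-3.$$
Record $y$, its parent set in $D$, and the labels along a walk from $D$ that traverses every edge of $\Lambda$ in at most $2p$ steps. This determines $P_v$, and hence the parent set of $v$ in $D$, for every $v\in A_y(D)$. Do the same for $z$. Then record the parent sets of the at most $0.08p+3$ remaining nodes. These $0.08p^2+O(p\log p)$ bits determine $D$, and hence $H$. ∎

Put
$$\sigma_p:=\sum_{k=0}^p\frac{2^{k(p-k)}}{k!\,(p-k)!}=2^{p^2/4-O(p\log p)}.$$

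**Lemma 4.2.** *Up to isomorphism, there are at most $(1+o(1))\sigma_p$ near-split graphs on $p$ nodes.*

*Proof.* Adjacent simplicial nodes have the same closed neighborhood. So a near-split graph consists of a clique of $k$ non-simplicial nodes and $r$ mutually nonadjacent cliques, each with a common neighborhood in the first. It is determined by a $k\times r$ zero-one matrix, up to row and column permutations, together with a composition of $p-k$ into $r$ parts.

If $\min(k,r)<0.4p$, then $kr\le0.24p^2$. These cases contribute $o(\sigma_p)$.

Suppose that $k,r\ge0.4p$. A pair of row and column permutations that moves $t$ rows and columns in total moves at least $0.2pt$ entries. It therefore fixes at most $2^{kr-0.1pt}$ matrices. There are at most $p^t$ such pairs, so by Burnside's lemma there are $(1+o(1))2^{kr}/(k!\,r!)$ classes of matrices. If $r=p-k-h$, there are at most $p^h$ compositions. The contribution of $(k,r)$ is thus at most
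$$(1+o(1))\,(p^22^{-k})^h\,\frac{2^{k(p-k)}}{k!\,(p-k)!}.$$
Summing over $h\ge0$ and over $k$ proves the lemma. ∎

### 4.2 PROOF OF THEOREM 1.1

Choosing a clique and its edges to the remaining nodes shows that there are at most $p!\,\sigma_p$ labelled split graphs on $p$ nodes. The terms of $\sigma_p$ with $|k-p/2|>\ln p$ contribute $o(\sigma_p)$. In a typical graph, $K$ is the set of nodes of degree at least $0.4p$, so each typical graph arises from only one choice. By Lemma 3.4, there are $(1-o(1))p!\,\sigma_p$ labelled typical graphs. They form at least $(1-o(1))\sigma_p$ isomorphism classes.

Typical graphs are near-split. By Lemmas 4.1 and 4.2, only $o(\sigma_p)$ isomorphism classes of non-typical graphs on $p$ nodes have a dominant MEC.

Suppose that a typical graph $G$ is not $S$-determined. Choose $H\not\cong G$ on $p$ nodes with $S(H;x)=S(G;x)$. Then $H$ has a dominant MEC, and it is not typical by Theorem 3.5. The same theorem shows that nonisomorphic typical graphs $G$ lead to nonisomorphic graphs $H$. Hence only $o(\sigma_p)$ isomorphism classes of typical graphs fail to be $S$-determined, and they account for $o(p!\,\sigma_p)$ labelled graphs.

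Almost every labelled split graph is therefore $S$-determined. By the theorem of Bender et al. (1985), so is almost every labelled chordal graph. Typical graphs are connected, and at least $(1-o(1))\sigma_p$ of their isomorphism classes are $S$-determined. ∎

## 5 PROOF OF THEOREM 1.2

There are at most $2^{\binom p2}$ graphs, which gives the upper bound. For the lower bound, we attach a clique to a random graph and read the random graph from the largest class sizes.

Let $K$ be a clique of size $n=\lfloor p/\sqrt{\ln p}\rfloor$, and let $I$ consist of $m=p-n$ further nodes. Put $s=\lfloor\frac13\log_2p\rfloor$ and $t=\lfloor m/(s+1)\rfloor$. Partition $I$ into blocks $B_1,\dots,B_t$ of size $s$ and a remainder $Z$, so that $t\le|Z|\le t+s$. Give each block one color, and give each node of $Z$ a color of its own.

There are $O(p/\log p)$ colors. We can therefore assign them integers in $[0.6n,0.7n]$ that differ pairwise by at least $2\log_2(s+1)$. Let $d_u$ be the integer assigned to the color of $u$. Fix sets $N_K(u)$ of these sizes that satisfy (A1). Independent uniform choices work whp, since $|N_K(u)\setminus N_K(v)|$ has mean at least $0.18n$.

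In this range $w_n(j+1)/w_n(j)\ge3/2$, so the weights of different colors differ by a factor of at least $s+1$. Each color has at most $s$ nodes. Hence, for $U\subseteq I$, the sum $\sum_{u\in U}w_n(d_u)$ determines how many nodes of each color lie in $U$.

For a graph $F$ on $I$, let $G_F$ be the connected graph obtained by adding $K$ and these fixed edges.

**Lemma 5.1.** *For a uniformly random graph $F$ on $I$, the following hold whp.*

*(a) $F$ is connected.*

*(b) For all $u\in B_i$ and $v\in B_j$ with $i\ne j$, some $z\in Z$ has exactly $u$ and $v$ as its non-neighbors in $B_i\cup B_j$.*

*(c) $(G_F,K)$ is admissible.*

*Proof.* Part (a) is standard. Part (b) fails with probability at most $p^2(1-4^{-s})^t=o(1)$.

For (c) we must check (A2). Put $a=\lceil p^{1/4}\rceil$. Any $a$ nodes contain $\Omega(a^2)$ four-element sets that pairwise share at most one node. These sets independently induce 4-cycles with constant probability. So whp $F$ has no induced chordal subgraph on $a$ nodes, and every chain component of every MEC has fewer than $a$ nodes in $I$.

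Whp there are also no distinct nodes $u_1,\dots,u_a\in I$ and $v_1,\dots,v_a\in K\cup I$ such that $u_i$ and $v_i$ have the same adjacency to $u_j$ for all $j<i$. Indeed, there are at most $p^{2a}$ sequences, and each qualifies with probability $2^{-\binom a2}$. By (E1), any $a$ chain components that meet $I$ and have at least two nodes would provide such a sequence.

So in every MEC, at most $a^2$ nodes of $I$ lie on undirected edges. A member is determined by its order on $K$ and by the positions at which these nodes are inserted into that order. The size of the MEC is thus at most $p^{a^2}\prod k_i!\le2^{n/10}\prod k_i!$. ∎

Let $F$ satisfy (a)–(c). By Lemma 2.1, every class size that is at least $n!$ has the form
$$n!+\sum_{u\in U}w_n(d_u),\qquad U\text{ independent in }F.$$

Conversely, every nonempty independent set $U$ occurs. Order $K$ first, then $U$, and then the other nodes so that each has an earlier neighbor in $I$. All orders on $K$ give equivalent DAGs, so $K$ is a single cell and Lemma 2.1 applies. Putting $N_K(u)$ first shows that each $u\in U$ lies in the chain component of $K$. Any other $v\in I$ has a parent $u\in I$, and hence an immorality $u\to v\leftarrow r$ with $r\in N_K(v)\setminus N_K(u)$. So $v$ lies outside that component.

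Thus $S(G_F;x)$ determines, for all $z\in Z$ and $i\ne j$, whether $F$ has an independent set consisting of $z$, a node of $B_i$ and a node of $B_j$. Suppose we also know the edges of $F$ that meet $Z$ or lie inside a block. Then (b) lets us decide every remaining adjacency $uv$, by testing a suitable $z$. The additional information concerns only $O(p^2/\log p)$ pairs of nodes. The number of distinct functions $S(G_F;x)$ is therefore at least
$$(1-o(1))\,2^{\binom m2-O(p^2/\log p)}=2^{p^2/2-O(p^2/\sqrt{\log p})}.\qquad∎$$

## 6 Discussion

The sizes of the MECs on a skeleton measure what observational data leave undetermined. Theorem 1.1 shows that, for almost every chordal skeleton with a given number of nodes, these sizes also identify the skeleton. The proof uses only a small part of $S(G;x)$. The two largest class sizes restrict the possible competitors, and the sizes in one interval encode the edges.

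The results have three limitations. Theorem 1.1 compares graphs with the same number of nodes. Its final counting step does not identify the exceptional graphs. Theorem 1.2 counts distinct generating functions, and it does not show that the graphs $G_F$ are $S$-determined. In particular, we do not claim that $S(G;x)$ determines every connected graph, or almost every graph. Our method needs a large clique, so a uniformly random skeleton would require a different argument.

## References

S. A. Andersson, D. Madigan and M. D. Perlman. *A characterization of Markov equivalence classes for acyclic digraphs.* Annals of Statistics 25 (1997): 505–541.

L. Babai, P. Erdős and S. M. Selkow. *Random graph isomorphism.* SIAM Journal on Computing 9 (1980): 628–635.

E. A. Bender, L. B. Richmond and N. C. Wormald. *Almost all chordal graphs split.* Journal of the Australian Mathematical Society, Series A 38 (1985): 214–221.

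B. Bollobás, L. Pebody and O. Riordan. *Contraction–deletion invariants for graphs.* Journal of Combinatorial Theory, Series B 80 (2000): 320–345.

D. M. Chickering. *A transformational characterization of equivalent Bayesian network structures.* Proceedings of UAI (1995). arXiv:1302.4938.

P. Erdős. *A theorem of Sylvester and Schur.* Journal of the London Mathematical Society 9 (1934): 282–288.

M. Z. Garaev, F. Luca and I. E. Shparlinski. *Character sums and congruences with $n!$.* Transactions of the American Mathematical Society 356 (2004): 5089–5102.

S. B. Gillispie and M. D. Perlman. *Enumerating Markov equivalence classes of acyclic digraph models.* Proceedings of UAI (2001). arXiv:1301.2272.

Y. He, J. Jia and B. Yu. *Counting and exploring sizes of Markov equivalence classes of directed acyclic graphs.* Journal of Machine Learning Research 16 (2015): 2589–2609.

I. Koval and M. Kwan. *Exponentially many graphs are determined by their spectrum.* Quarterly Journal of Mathematics 75 (2024). arXiv:2309.09788.

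A. M. Odlyzko. *On subspaces spanned by random selections of ±1 vectors.* Journal of Combinatorial Theory, Series A 47 (1988): 124–133.

A. Radhakrishnan, L. Solus and C. Uhler. *Counting Markov equivalence classes by number of immoralities.* Proceedings of UAI (2017). arXiv:1611.07493.

A. Radhakrishnan, L. Solus and C. Uhler. *Counting Markov equivalence classes for DAG models on trees.* Discrete Applied Mathematics 244 (2018): 170–185.

D. Schmid and A. Sly. *On the number and size of Markov equivalence classes of random directed acyclic graphs.* arXiv:2209.04395 (2022).

T. Verma and J. Pearl. *Equivalence and synthesis of causal models.* Proceedings of UAI (1990).

H. Whitney. *Congruent graphs and the connectivity of graphs.* American Journal of Mathematics 54 (1932): 150–168.

M. Wienöbst, M. Bannach and M. Liśkiewicz. *Polynomial-time algorithms for counting and sampling Markov equivalent DAGs.* Proceedings of AAAI (2021). arXiv:2012.09679.

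Z. Xiang. *Almost all graphs are determined by their generalized spectrum.* arXiv:2610.11047 (2026).
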